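\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\SOC}{\mathrm{SOC}}
\newcommand{\DLR}{\textsc{DLR}}

\title{Constant-Factor Optimal Expected Sum of Delays for\\ Random Multi-Agent Path Finding on Grids in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most solvers for Multi-Agent Path Finding (MAPF) minimize the sum of costs, or equivalently the sum of the agents' delays beyond their shortest-path distances. How much delay is unavoidable, and how close can a polynomial-time algorithm come to it? We answer both questions up to constant factors for uniformly random instances on obstacle-free grids of bounded aspect ratio. Let $m$ be the side length and $\rho$ the agent density. In 2D, for every number of agents from $m$ to full occupancy, the expected optimal delay per agent is $\Theta(1+\rho^2m)$. In any fixed dimension $k\ge3$ it is $\Theta(\rho^km)$, provided that $\rho\ge m^{-1/k}$. A deterministic polynomial-time algorithm attains these bounds in expectation. Its expected sum-of-costs optimality ratio is therefore $1+O(\rho^k+1/m)$.

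The term that grows with $m$ is caused by agents that have already reached their goals. If agents leave the grid on arrival, an expected delay of $O(1)$ per agent is achievable up to a small constant density.
\end{abstract}

This paper studies multi-agent path finding (MAPF) on grids under the \emph{sum-of-costs} objective \cite{stern}. Each agent is charged the time of its final arrival at its goal, and the total is to be minimized. This is the objective of standard optimal and bounded-suboptimal solvers \cite{cbs,eecbs}. Part of the cost, the sum of the shortest-path distances, is paid by every plan. The rest, the \emph{sum of delays}, is the price of avoiding collisions, and anytime solvers are compared on it \cite{lns}. A constant-factor guarantee for the delays is much stronger than one for the total cost.

Guo and Yu \cite{guoyu} asked how close to optimal a polynomial-time MAPF algorithm can be. For random instances of constant density up to $\frac12$ on an $m\times m$ grid, they obtained makespan $3m+o(m)$, which is asymptotically $1.5$-optimal. They examined the sum of costs only experimentally. Since the mean distance is about $2m/3$, their bound gives a sum-of-costs ratio of $4.5$, however small the density. Even the optimal makespan, at least $2m-o(m)$, would certify no ratio below $3$. A good sum of costs needs a different kind of plan, in which nearly every agent travels at full speed to its goal and is never disturbed again.

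We construct such plans and show that their delay has the best possible order. Consider $n$ agents with uniformly random starts and goals on an obstacle-free $k$-dimensional grid whose sides are all of order $m$, and let $\rho$ be the agent density. Our results, summarized in Table~\ref{tab}, are as follows.
\begin{itemize}
\item At every density, a polynomial-time algorithm, \DLR{} (Drifting Lane Routing), has expected delay $O(1+\rho^km)$ per agent.
\item If $k=2$ and $n\ge m$, or if $k\ge3$ and $\rho\ge m^{-1/k}$, then with high probability every plan has delay $\Omega(1+\rho^km)$ per agent. In these ranges \DLR{} has a constant expected optimality ratio for the sum of delays.
\item For $n\ge m$, the expected sum-of-costs ratio of \DLR{} is $1+O(\rho^k+1/m)$, which tends to $1$ whenever $\rho\to0$ and $m\to\infty$. At any fixed positive density, the optimal sum of costs exceeds the sum of distances by a constant factor.
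\item If agents leave the grid at their goals, the expected delay drops to $O(1)$ per agent for all densities up to a small constant $\rho_0$. This is tight in 2D for $n\ge m$.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Setting} & \textbf{Range} & \textbf{Delay per agent} & \textbf{Cost / distance}\\ \hline
2D & $m\le n\le m^{3/2}$ & $\Theta(1)$ & $1+\Theta(1/m)$\\ \hline
2D & $n\ge m^{3/2}$ & $\Theta(\rho^2m)$ & $1+\Theta(\rho^2)$\\ \hline
$k$D, $k\ge3$ & $\rho\ge m^{-1/k}$ & $\Theta(\rho^km)$ & $1+\Theta(\rho^k)$\\ \hline
2D, leaving at goals & $n\ge m$, $\rho\le\rho_0$ & $\Theta(1)$ & $1+\Theta(1/m)$\\ \hline
\end{tabular}
\caption{Expected optimal delay on random instances, and the ratio of the expected optimal sum of costs to the expected sum of distances. Each order is attained in polynomial time.}
\label{tab}
\end{table}

The exponent has a simple explanation. An agent resting at its goal is an obstacle, and a traveler meets one about every $1/\rho$ steps. A traveler that must advance in two coordinates can dodge for free, because its sidestep is also progress. Only travelers heading within an angle of about $\rho$ from an axis run out of free sidesteps. They form a fraction of about $\rho^{k-1}$ of the agents, and each loses about $\rho m$ steps. To turn this picture into a theorem we must show two things. Conflicts between \emph{moving} agents, of which uncoordinated routing would produce about $\rho m$ per agent, can be removed at a cost of $O(1)$ per agent. Asking resting agents to make way saves at most a constant factor.

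\medskip
\textbf{Related work.}
Minimizing the sum of costs is NP-hard \cite{yulavalle}, also on 2D grids with obstacles \cite{banfi,geft}. On obstacle-free grids, polynomial-time algorithms achieve constant-factor optimal makespan \cite{demaine,yu18} and average-case constant-factor optimal total distance \cite{yu17}. These methods and that of \cite{guoyu} bound the delay per agent on a random instance only by $O(m)$. We are not aware of an earlier determination of the order of the optimal delay, or of a polynomial-time constant-factor guarantee for it.

Several of our ingredients are adapted from earlier work. Letting crossing streams pass without stopping, by fixing their phases, is the principle of rhythmic traffic control \cite{rhythm}. Keeping paths off other agents' endpoints is used in prioritized planning \cite{cap}, and greedily choosing start times for fixed paths is used in direct packet routing \cite{direct}. Our lanes are a rescaled form of the stacked surfaces of Lipschitz percolation \cite{lipschitz,comb}, and Lemma~\ref{l:lift} follows the path-counting method of that literature. For a single traveler in a static random medium, it is known that directions near the diagonal can be free of detours \cite{durrett} while the axis direction is not \cite{basdevant}. In MAPF the obstacles are themselves agents under the planner's control, so Proposition~\ref{p:rest} needs an additional charging argument. Proposition~\ref{p:cross} counts the rectangle conflicts studied in \cite{rectangle}.

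\medskip
\textbf{Organization.}
Sec.~\ref{s:pre} defines the problem and collects two tools. Sec.~\ref{s:lanes} builds the lanes and a routine for moving between them. Sec.~\ref{s:alg} describes \DLR{} and bounds its delay. Sec.~\ref{s:lower} proves the lower bounds and the optimality guarantee. Sec.~\ref{s:leave} treats agents that leave at their goals, and Sec.~\ref{s:end} concludes.

\section{Preliminaries}\label{s:pre}

\subsection{MAPF and the Sum of Delays}

Fix $k\ge2$ and $\kappa\ge1$. The grid has vertex set $V=\prod_{\alpha=1}^k\{0,\dots,m_\alpha-1\}$, where $m\le m_\alpha\le\kappa m$, and $N=|V|$. Throughout, $m$ is sufficiently large. The positive constants $c,C$, which may change from line to line, and all constants in asymptotic notation depend only on $k$ and $\kappa$. We write $|\cdot|$ for the $\ell_1$ norm of a vector, $e_\alpha$ for the unit vectors and $\mathbf 1$ for the all-ones vector. A \emph{cube of radius $r$} is an $\ell_\infty$ ball.

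There are $n=\rho N$ agents with distinct starts $s_i$ and distinct goals $g_i$. These $2n$ points are the \emph{terminals}. A start may coincide with a goal, and terminals are counted with multiplicity. In a \emph{random instance}, $i\mapsto s_i$ and $i\mapsto g_i$ are independent uniformly random injections into $V$.

The motion model is that of \cite{guoyu}. In each step every agent waits or moves to a neighboring vertex. Two agents \emph{collide} if they occupy the same vertex or exchange positions along an edge. A \emph{plan} takes all agents to their goals without collisions. Let $T_i$ be the first time from which agent $i$ stays at $g_i$ forever, and let $d_i=|s_i-g_i|$. The sum of costs and the sum of delays are
\[
\SOC=\sum_iT_i,\qquad D=\sum_i(T_i-d_i).
\]
Their minima over all plans are $\SOC^*$ and $D^*$. In an optimality ratio, a zero denominator is replaced by $1$.

\subsection{Grid Rearrangement and Random Terminals}

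\begin{theorem}[Box Rearrangement \cite{yu18}; see also \cite{demaine,guoyu}]\label{t:box}
In a fully occupied $k$-dimensional box with at least three vertices per side, any permutation of the agents can be realized inside the box in a number of steps linear in its longest side. The plan can be computed in polynomial time.
\end{theorem}

Filling empty vertices with virtual agents extends this to any occupancy. In particular, every instance has a plan with $T_i=O(m)$ for all $i$. We call it the \emph{fallback plan}.

\begin{lemma}[Terminal Counts]\label{l:count}
Let $\rho\le\frac12$, and condition on $(s_i,g_i)$ for one agent $i$.
\begin{enumerate}
\item[(a)] Given $u$ disjoint sets of at most $v$ vertices each, the probability that each contains a terminal of another agent is at most $(4\rho v)^u$.
\item[(b)] Given a set of at most $vN$ pairs in $V\times V$, the probability that it contains $(s_j,g_j)$ for at least $u$ other agents $j$ is at most $(4e\rho v/u)^u$.
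\end{enumerate}
\end{lemma}
\begin{proof}
Given any collection of other terminals, a terminal is uniform on at least $N/2$ vertices. A union bound gives $(2n)^u(2v/N)^u$ in (a) and $\binom nu(4v/N)^u$ in (b).
\end{proof}

\section{Moving at Full Speed Past Resting Agents}\label{s:lanes}

In this section $\rho\le\rho_0$, where $\rho_0$ is a small constant. Set
\[
R=2k+1,\qquad F=4k^2-2k,\qquad q=10F,\qquad Q=3Fkq,\qquad
\ell=\bigl\lfloor\min\{c_0/\rho,\ m^{1/k}\}\bigr\rfloor .
\]
The constant $c_0$ is chosen in the proof of Lemma~\ref{l:lift}. We then take $\rho_0$ small enough that $\ell\ge12k\kappa$, and will decrease it finitely many more times. Note that
\begin{equation}\label{e:ell}
m/\ell^k=O(1+\rho^km).
\end{equation}

\subsection{Crossing without Stopping}

Partition $\Z^k$ into \emph{tiles} $q\tau+\{0,\dots,q-1\}^k$, indexed by $\tau\in\Z^k$. Traffic is divided into $F$ \emph{families}, numbered $f=1,\dots,F$. A \emph{drifting} family is given by a main axis $\alpha$, a second axis $\beta\ne\alpha$ and signs $\eps_\alpha,\eps_\beta\in\{\pm1\}$. Its sign vector and its direction are
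\[
\sigma_f=\eps_\alpha e_\alpha+\eps_\beta e_\beta,\qquad
u_f=\eps_\alpha e_\alpha+\eps_\beta e_\beta/\ell .
\]
The remaining $2k$ families are \emph{straight}, with $\sigma_f=u_f=\eps_\alpha e_\alpha$. They are used only in Sec.~\ref{s:leave}.

The \emph{$f$-node} of tile $\tau$ is the vertex $q\tau+2f\mathbf 1$. Take a sequence of adjacent tiles along which $\sigma_f\cdot\tau$ increases by one at each step. Joining their $f$-nodes by straight segments gives a \emph{lane} of family $f$. A lane is monotone in every coordinate, so every part of it is a shortest path. Lanes of the same family will always use disjoint sets of tiles. A vertex on no lane is \emph{quiet}.

A \emph{rider} advances along a lane by one vertex per step, and occupies a vertex $z$ only at a time
\begin{equation}\label{e:rhythm}
t\equiv\sigma_f\cdot(z-2f\mathbf 1)+6f\pmod Q .
\end{equation}
The integer $t-\sigma_f\cdot z$ is constant during a ride, so a ride that begins in agreement with \eqref{e:rhythm} stays so. We call this integer the \emph{slot} of the ride.

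\begin{lemma}[Collision-Free Riding]\label{l:ride}
Two riders can collide only if they have the same lane and the same slot. All vertices of $q\Z^k$ are quiet. Every $f$-node on a lane of family $f$ has a quiet neighbor in its own tile.
\end{lemma}
\begin{proof}
Riders on one lane with different slots follow each other at a fixed positive distance, and different lanes of one family are disjoint.

On an edge of a lane of family $f$, the $k-1$ constant coordinates are congruent to $2f$ modulo $q$. Hence lanes of families $f\ne f'$ share no edge. They share a vertex only if $k=2$ and its coordinates are congruent to $2f$ and $2f'$ in some order. At such a vertex, the times \eqref{e:rhythm} of the two families differ modulo $q$ by $(6-2\theta-2\theta')(f-f')$ for some $\theta,\theta'\in\{-1,0,1\}$. This number is nonzero and has absolute value less than $q$.

Every lane vertex has a coordinate congruent to one of $2,4,\dots,2F$, so $q\Z^k$ is quiet. Finally, a lane uses only two of the $2k$ neighbors of a node. Any other neighbor lies in the same tile and has all coordinates congruent to $2f$ or $2f\pm1$, so no other lane contains it.
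\end{proof}

For each such node we fix one quiet neighbor in its tile, called its \emph{siding}.

\subsection{Lanes That Avoid All Terminals}

A tile is \emph{dirty} if it or one of the $3^k-1$ surrounding tiles contains a terminal, and \emph{clean} otherwise. For each drifting family we now construct closely spaced lanes that use only clean tiles and follow the direction $u_f$. They are built in all of $\Z^k$, but only parts inside $V$ will be used.

Fix the family and a \emph{plane} of tiles, in which the indices $\tau_\gamma$ for $\gamma\ne\alpha,\beta$ are constant. Use the coordinates $X=\eps_\alpha\tau_\alpha$ and $Y=\eps_\beta\tau_\beta$. Call a \emph{site} $(x,y)\in\Z^2$ \emph{closed} if some tile with
\[
x\ell\le X<(x+1)\ell,\qquad y-2\le Y\le y
\]
is dirty. We look for integer \emph{lifts} $h_j(x)\ge0$, for $j,x\in\Z$, such that, with $y_j(x)=4j+x+h_j(x)$,
\begin{equation}\label{e:lift}
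(x,y_j(x))\text{ is not closed},\qquad
h_j(x)\ge\max\{h_j(x-1),\,h_j(x+1),\,h_{j-1}(x)\}-1 .
\end{equation}
Start with all lifts zero. While \eqref{e:lift} fails for some $(j,x)$, increase that $h_j(x)$ by one.

\begin{lemma}[Small Lifts]\label{l:lift}
The procedure stops in polynomial time. For all fixed $j,x$, every $h\ge1$ and every agent $i$,
\[
\Pr\bigl(h_j(x)\ge h\mid s_i,g_i\bigr)\le C2^{-h}.
\]
\end{lemma}
\begin{proof}
Say that the state $(j,x,h)$ is \emph{reached} when $h_j(x)$ takes the value $h$. Its site is $(x,4j+x+h)$. A reached state with $h\ge1$ has a predecessor that was reached earlier, namely either $(j,x,h-1)$ with a closed site, or one of $(j,x\pm1,h+1)$ and $(j-1,x,h+1)$.

Following predecessors gives a chain from a state of lift zero to $(j,x,h)$. On sites, the chain uses four kinds of moves. The move $(0,1)$ leaves a closed site and has \emph{gain} $+1$. The moves $(1,0)$, $(-1,-2)$ and $(0,3)$ have gain $-1$. The total gain is $h$. The index $j$ never decreases along the chain, so the gain between two visits to the same site is at most zero. Erasing loops therefore leaves a self-avoiding path of gain at least $h$ that ends at $(x,4j+x+h)$. If this path has $p$ moves, then $p\ge h$ and it contains at least $p/2$ distinct closed sites.

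There are $O(n)$ closed sites, so $p=O(n)$. Every reached state of positive lift thus has $h=O(n)$ and a site within distance $O(n)$ of a closed site. This bounds the number of increases by a polynomial.

Whether a site is closed depends on the terminals in a region of $O(\ell)$ vertices. The regions of $(x,y)$ and $(x',y')$ meet only if $|x-x'|\le1$ and $|y-y'|\le4$. Among any $u$ sites we can therefore choose at least $u/27$ with disjoint regions, of which at most two contain $s_i$ or $g_i$. Since $\rho\ell\le c_0$, Lemma~\ref{l:count}(a) with $c_0$ small enough shows that all $u$ sites are closed with conditional probability at most $(64^{-27})^{u/27-2}=C\,64^{-u}$. At most $4^p$ paths with $p$ moves end at a given site. The probability in the lemma is thus at most $\sum_{p\ge h}4^p\,C\,64^{-p/2}=2C\,2^{-h}$.
\end{proof}

By \eqref{e:lift}, we have $0\le y_j(x)-y_j(x-1)\le2$ and $y_j(x)\ge y_{j-1}(x)+3$. For each $x$, lane $j$ enters the tile $(x\ell,y_j(x-1))$, climbs to $(x\ell,y_j(x))$, and continues along this row to $((x+1)\ell-1,y_j(x))$. In these columns it uses only the rows from $y_j(x)-2$ to $y_j(x)$. So the lanes use disjoint sets of clean tiles. As $q>R$, \emph{the cube of radius $R$ about any terminal is quiet}.

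We assign to each point $w\in\mathbb R^k$ the lane of family $f$ with plane and index
\begin{equation}\label{e:label}
\tau_\gamma=\lfloor w_\gamma/q\rfloor\quad(\gamma\ne\alpha,\beta),\qquad
j=\Bigl\lfloor\frac{\eps_\beta w_\beta-\eps_\alpha w_\alpha/\ell}{4q}\Bigr\rfloor .
\end{equation}
Put $X=\eps_\alpha\lfloor w_\alpha/q\rfloor$ and $x=\lfloor X/\ell\rfloor$, and let $\nu_f(w)$ be the node of this lane in the tile $(X,y_j(x))$. Substituting the definition of $y_j(x)$ gives
\begin{equation}\label{e:near}
|\nu_f(w)-w|=O(1+h_j(x)).
\end{equation}
The plane and the indices $j,x$ do not depend on the terminals. When $w$ moves in the direction $u_f$, its lane stays the same and $\nu_f(w)$ moves forward along it.

\subsection{Transfers}

A \emph{transfer} takes an agent from its start to a siding, between two sidings, or from a siding to its goal. An agent is \emph{resting} while it sits at its start before its first transfer, or at its goal after its last. A terminal is \emph{crowded} if the cube of radius $R$ about it contains more than $k$ terminals or is not contained in $V$.

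\begin{lemma}[Transfer]\label{l:transfer}
Let $v,v'\in V$ be quiet, and let an agent be at $v$. Put $r=C(1+|v-v'|)$ for a suitable constant $C$. Suppose that, for the next $r$ steps, all other agents in the cube of radius $r$ about $v$ are riders or rest on a fixed set $Z$ of terminals, where $v'\notin Z$. Then the agent can reach $v'$ within $r$ steps, using only moves inside that cube and without affecting any rider. All resting agents end where they began. Only those within $\ell_\infty$ distance $2$ of a crowded terminal are moved at all.
\end{lemma}
\begin{proof}
Form a walk from $v$ to the corner $q\lfloor v/q\rfloor$ of its tile, then from corner to adjacent corner until $q\lfloor v'/q\rfloor$, and then to $v'$, with each part as short as possible. The walk stays in $V$ and has length $O(1+|v-v'|)$. The corners are quiet, so every run of non-quiet vertices has fewer than $kq$ vertices.

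Cut the walk at all its quiet vertices outside $Z$. The agent can wait safely at each of them. A terminal has only quiet neighbors. Hence the interior of each piece either consists of non-quiet vertices (possibly none) or lies in $Z$. Let $a,a'$ be the ends of a piece. We traverse it in time proportional to its length, in one of three ways.

\emph{Hop.} Suppose the interior is non-quiet. Riders can occupy a given vertex at no more than $F$ residues of time modulo $Q$. Since $3F(kq-1)<Q$, the agent can wait fewer than $Q$ steps at $a$ and then run to $a'$ so that, whenever it is at an interior vertex at time $t$, no rider can be there at time $t-1$, $t$ or $t+1$. This excludes both kinds of collision.

\emph{Bypass.} Suppose the interior lies in $Z$ and contains a terminal $z$ that is not crowded. The interior is a connected set of terminals, so it has at most $k$ distinct vertices, and $a,a'$ are within distance $k$ of $z$. The cube of radius $R=2k+1$ about $z$ lies in $V$, is quiet, and contains at most $k$ terminals. So one of the $\ell_\infty$ spheres about $z$ of radii $k+1,\dots,2k+1$ contains no terminal. This sphere is a connected subgraph. Of the $2k$ axis-parallel rays from $a$ to the sphere, at least one contains no terminal after $a$, and likewise for $a'$. The agent travels along these rays and the sphere, and no other agent moves.

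\emph{Tunnel.} Suppose the interior consists of crowded terminals. If $a=a'$, there is nothing to do. Otherwise take a simple path $a,z_1,\dots,z_p,a'$ through the interior, with $p\ge1$. Exchanging the contents of $a$ and the empty vertex $a'$ is a product of $2p+1$ transpositions along edges of this path. Each edge lies in a $3\times\dots\times3$ box of $V$. That box contains a crowded terminal and is therefore quiet. By Theorem~\ref{t:box}, the transposition takes $O(1)$ steps inside the box and restores all its other contents.
\end{proof}

\section{Near-Optimally Solving Random MAPF with Drifting Lanes}\label{s:alg}

If $\rho>\rho_0$, \DLR{} returns the fallback plan. Otherwise it builds the lanes, gives each agent an itinerary, and chooses departure times greedily.

\subsection{Itineraries}

Put $\mu=\lceil\log^2m\rceil$ and $H=k\kappa m/\ell$, so that $\sqrt m\le H\le m/12$. Let $V'$ be the real box $\prod_\alpha[\mu,m_\alpha-1-\mu]$. For a start $s$ and a goal $g$, obtain $s',g'\in V'$ by moving each coordinate that lies outside its interval inward by $\mu$. The pair is \emph{shifted} if $s'\ne s$ or $g'\ne g$. It is \emph{axial} if at most one coordinate of $g'-s'$ has absolute value at least $H$.

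\begin{lemma}[Itineraries]\label{l:itin}
Every pair $(s,g)$ has an \emph{itinerary}, a polygonal path in $V'$ from $s'$ to $g'$ with at most $2k$ legs, each in the direction $u_f$ of a drifting family, such that:
\begin{enumerate}
\item[(a)] its $\ell_1$ length is at least $2H$, equals $|g'-s'|$ if the pair is not axial, and is at most $|g'-s'|+12H$ otherwise;
\item[(b)] for a fixed value of $g-s$, there are only $O(1)$ possibilities for the itinerary translated by $-s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta=g'-s'$, and first suppose that the pair is not axial. After reflecting and renaming axes by a fixed rule, $\Delta\ge0$ and $\Delta_1,\Delta_2\ge H$. For each $\alpha\ge3$, use the leg $\Delta_\alpha(e_\alpha+e_1/\ell)$. The remaining displacement is $a_1e_1+a_2e_2$, where
\[
\kappa m/\ell\le H-(k-2)\kappa m/\ell\le a_1,a_2\le\kappa m .
\]
Thus $a_1\ge a_2/\ell$ and $a_2\ge a_1/\ell$, so it is a nonnegative combination of $e_1+e_2/\ell$ and $e_2+e_1/\ell$. We obtain a monotone path with at most $k$ legs.

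For an axial pair, go through $w=s'+t_1e_1+t_2e_2$. Here $t_\alpha$ points toward the farther face of $V'$, and $|t_\alpha|\in\{H,3H\}$ is chosen so that $|g'_\alpha-w_\alpha|\ge H$. Then $w\in V'$, and the first case applies from $s'$ to $w$ and from $w$ to $g'$. The extra length is at most $2|w-s'|\le12H$.

The translated itinerary is determined by $g-s$, the two shifts and $t_1,t_2$. This proves (b).
\end{proof}

The endpoints of the legs are the \emph{waypoints}. For a leg from $w$ to $w'$ in direction $u_f$, the agent rides from $\nu_f(w)$ to $\nu_f(w')$, boarding from the siding of the first node and alighting onto that of the second. At each waypoint it makes one transfer. The first transfer begins at $s_i$ and the last ends at $g_i$.

Let $r_i$ be the largest $\ell_\infty$ distance from a waypoint of agent $i$ to an endpoint of the transfer made there. The itinerary depends only on $(s_i,g_i)$. So \eqref{e:near} and Lemma~\ref{l:lift} give
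\begin{equation}\label{e:radius}
\Pr(r_i>A\mid s_i,g_i)\le Ce^{-cA},
\end{equation}
for all $A\ge1$ if the pair is not shifted, and for all $A\ge2\mu$ if it is.

\subsection{Timetables}

For an integer $A\ge\max\{r_i,1\}$ and an \emph{offset} $\delta\in\{0,\dots,A^{k+1}-1\}$, the \emph{level-$A$ timetable} of agent $i$ is defined as follows. The first transfer begins at time $\delta Q$. Every transfer is allotted $C_1A$ steps. After each transfer but the last, the agent waits on the siding and boards at the first time allowed by \eqref{e:rhythm}. It then rides, alights, and begins the next transfer. Changing the offset translates the whole timetable by a multiple of $Q$.

At each waypoint the agent \emph{reserves} the cube of radius $C_1A$ about the waypoint for a closed time interval. This interval covers the alighting step, the allotted time, the wait and the boarding step, so its length is $O(A)$. The constant $C_1$ is large enough that the reservation contains the nodes involved and the cube and time required by Lemma~\ref{l:transfer}.

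Timetables of two agents are \emph{compatible} if they have no rides with the same lane and slot, and no reservations that overlap in both space and time. For $\rho\le\rho_0$, \DLR{} runs as follows.
\begin{enumerate}
\item Compute the lanes and the itineraries.
\item For each power of two $A\le8\mu$, in increasing order, go through the unscheduled agents with $r_i\le A$. Give each one a level-$A$ timetable compatible with all timetables chosen so far, if there is one.
\item If an agent remains unscheduled, or a ride or one of its sidings leaves $V$, \emph{abort} and return the fallback plan. Otherwise execute the timetables, using Lemma~\ref{l:transfer} for the transfers.
\end{enumerate}

\begin{lemma}[Feasibility]\label{l:feasible}
On every instance, \DLR{} runs in time polynomial in $N$ and returns a plan of makespan $O(m)$.
\end{lemma}
\begin{proof}
The running time follows from Lemma~\ref{l:lift} and Theorem~\ref{t:box}. Suppose the timetables are executed. They end by time $O(m+\mu^{k+1})=O(m)$.

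Riders do not collide with each other, by Lemma~\ref{l:ride}, and they never meet a terminal. During a reservation, no other agent transfers, boards or alights in its cube. No other agent begins or ceases to rest there either, since that happens inside one of its own reservations. So the set $Z$ in Lemma~\ref{l:transfer} is fixed during each transfer.

It remains to check that the destination of a transfer is not in $Z$. A siding lies in a clean tile. A goal $g_i$ could be occupied only by an agent that started there. But all first reservations end by time $O(\mu^{k+1})$, whereas by Lemma~\ref{l:itin}(a) no last reservation begins before time $2H-O(\mu)\ge\sqrt m$.
\end{proof}

Scheduling by increasing level has a useful consequence. At level $A$, every timetable already chosen stays close to its itinerary. The possible blockers of an agent can therefore be identified from itineraries alone, without knowing the lanes or the earlier greedy choices.

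\begin{lemma}[Most Agents Are Scheduled Early]\label{l:level}
Condition on $(s_i,g_i)$. Agent $i$ is unscheduled after level $A$ with probability at most $Ce^{-cA}$, provided that $A\ge2\mu$ if its pair is shifted.
\end{lemma}
\begin{proof}
Let $L=A^{k+1}$. Consider a leg of family $f$ that begins at a waypoint $w$, and let $\lambda$ be the $\ell_1$ length of the itinerary before $w$. Call $\lambda-\sigma_f\cdot w$ its \emph{nominal slot}. Lanes are shortest paths, so in a timetable of level at most $A$ each ride differs in length from its leg by $O(A)$. Hence each actual slot is within $O(L)$ of the nominal one.

Let $E_1$ be the set of pairs $(s,g)$ having a leg with the same family, plane and index \eqref{e:label} as a leg of agent $i$, and with nominal slot within $CL$ of that leg's. Let $E_2$ be the set of pairs having a waypoint within $\ell_\infty$ distance $2C_1A$ of a waypoint of agent $i$. Both sets are determined by $(s_i,g_i)$. A scheduled agent can forbid offsets of agent $i$ through a common slot only if its pair is in $E_1$, and it then forbids $O(1)$ offsets in this way. It can forbid offsets through reservations only if its pair is in $E_2$, and it then forbids $O(A)$ of them.

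To bound these sets, fix $g-s$, for which there are $O(N)$ choices. Fix also one of the $O(1)$ translated itineraries and one of its waypoints $w$. Then $w$ is $s$ plus a fixed vector. It is close to a waypoint of agent $i$ for $O(A^k)$ values of $s$, so $|E_2|=O(A^kN)$. For $E_1$, each leg of agent $i$ confines $\eps_\beta w_\beta-\eps_\alpha w_\alpha/\ell$ and all $w_\gamma$ with $\gamma\ne\alpha,\beta$ to intervals of length $O(1)$. It also confines $\eps_\alpha w_\alpha+\eps_\beta w_\beta$ to an interval of length $O(L)$. This leaves $O(L)$ values of $s$, so $|E_1|=O(LN)$.

If $r_i\le A$ and all $L$ offsets are forbidden, then at least $cL$ other agents have their pairs in $E_1$, or at least $cA^k$ have them in $E_2$. For small enough $\rho_0$, Lemma~\ref{l:count}(b) bounds the probability of this by $e^{-cL}+e^{-cA^k}$. Adding \eqref{e:radius} completes the proof.
\end{proof}

\begin{theorem}[Delay Upper Bound]\label{t:upper}
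For random instances with any number $1\le n\le N$ of agents, the plan computed by \DLR{} satisfies
\[
\E D=O\bigl(n(1+\rho^km)\bigr).
\]
\end{theorem}
\begin{proof}
For $\rho>\rho_0$, the fallback plan has $D=O(nm)=O(n\rho^km)$. Let $\rho\le\rho_0$.

A ride and its sidings stay within distance $O(1+h)$ of the corresponding leg, where $h$ is the largest of the $O(m)$ lifts along it. The legs lie in $V'$, and the last level exceeds $4\mu$. By Lemmas~\ref{l:lift} and~\ref{l:level} and a union bound, \DLR{} aborts with probability $e^{-\Omega(\log^2m)}$. This contributes $o(1)$ to $\E D$.

Suppose it does not abort, and let $A_i$ be the level of agent $i$. Call the agent \emph{exposed} if $g_i$ is within $\ell_\infty$ distance $2$ of a crowded terminal. An agent that is not exposed never moves after its last transfer, and an exposed agent still has $T_i=O(m)$. By Lemma~\ref{l:itin}(a),
\[
T_i-d_i\le O(A_i^{k+1})+2k\mu\,[\text{shifted}]+12H\,[\text{axial}]+O(m)\,[\text{exposed}],
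\]
where brackets denote indicators.

The pair is shifted with probability $O(\mu/m)$. By Lemma~\ref{l:level}, the first two terms contribute $O(1)+O(\mu^{k+2}/m)=O(1)$ to the expectation.

For an axial pair, at least $k-1$ coordinates of $g_i-s_i$ have absolute value at most $H+2\mu$. This has probability $O(\ell^{1-k})$, so the third term contributes $O(m/\ell^k)$.

If the agent is exposed, then $g_i$ is within distance $R+2$ of the boundary, or the cube of radius $R+2$ about it contains $k$ further terminals. By the union bound used in Lemma~\ref{l:count}, this has probability $O(1/m+\rho^k)$. So the last term contributes $O(1+\rho^km)$. Summing over the agents and using \eqref{e:ell} proves the theorem.
\end{proof}

\section{Matching Lower Bounds}\label{s:lower}

\subsection{The Cost of Resting Agents}

A plan may keep an agent off its goal so that many travelers can pass through that vertex. This does not beat the bound of Theorem~\ref{t:upper}. Only one traveler can use the vertex at a time, so each step of the owner's delay pays for at most one passage.

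\begin{proposition}[Lower Bound from Resting Agents]\label{p:rest}
If $m^{-1/k}\le\rho\le1$, a random instance has $D^*=\Omega(n\rho^km)$ with probability $1-e^{-\Omega(\sqrt m)}$.
\end{proposition}
\begin{proof}
Let $n'=\lfloor\eta n\rfloor$, $b=\lceil K/\rho\rceil$ and $B=\lfloor m/(5b)\rfloor$. Here $\eta$ is a small constant, and $K$ is a large constant chosen after $\eta$. Then $B=\Theta(\rho m)=\Omega(\sqrt m)$. Write a vertex as $(x,y)$, where $y\in\Z^{k-1}$ is its \emph{transverse} position.

Call agent $j$ \emph{early} if $d_j\le m/4$. Call an agent, or its pair, \emph{direct} if its start has $x\le m/4$, its goal has $x\ge3m/4$, and their transverse positions are at distance at most $B/4$. No agent is both.

\emph{There are many direct agents.} The number of direct pairs is $\Omega(NmB^{k-1})$, and each vertex belongs to $O(mB^{k-1})$ of them, with constants independent of $K$. Reveal the first $n'$ agents one at a time. For small $\eta$, at least half of the direct pairs remain available throughout. Each of these agents is therefore direct with conditional probability $\Omega((B/m)^{k-1})$. Since $n\rho^{k-1}=\rho^kN\ge m$, a Chernoff bound gives $\Omega(n\rho^{k-1})$ direct agents with probability $1-e^{-\Omega(m)}$.

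\emph{Early goals are hard to avoid.} Fix $U\subseteq V$. Reveal the goals of the first $n'$ agents, and let $W$ of them lie in $U$. Then reveal their starts one at a time. Every vertex has $\Omega(N)$ vertices within distance $m/4$. So, for small $\eta$, each of these agents is early with conditional probability at least a constant $c_1>0$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem~4]{hoeffding}. Hence
\begin{equation}\label{e:void}
\Pr(U\text{ contains no goal of an early agent})\le\E(1-c_1)^W\le(1-c_1|U|/N)^{n'}\le e^{-c\rho|U|}.
\end{equation}

Put $x_p=\lceil m/2\rceil+(p-1)b$ for $1\le p\le B+1$, so that $x_{B+1}\le3m/4$. A sequence $y_1,\dots,y_B$ of transverse positions in the grid defines $B$ disjoint segments
\[
S_p=\{(x,y_p):x_p\le x<x_{p+1}\}.
\]
At most $N2^{(k+1)B}$ sequences satisfy $\sum_p|y_{p+1}-y_p|\le B$. For each of them, \eqref{e:void} shows that more than $B/4$ segments lack an early goal with probability at most $2^Be^{-cKB/4}$. Choose $K$ large. Then, with probability at least $1-Ne^{-B}$, every such sequence has at most $B/4$ segments without an early goal.

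\emph{Charging.} Assume both events, and take any plan. Consider a direct agent. If it makes more than $B/2$ transverse moves, its own delay is at least $B/4$.

Otherwise let $t_p$ be the first time at which its first coordinate is $x_p$, and let $y_p$ be its transverse position at that time. Then $t_p\ge m/4$ and $\sum_p|y_{p+1}-y_p|\le B/2$. For at least $B/2$ indices $p$, it makes no transverse move between $t_p$ and $t_{p+1}$, and so visits every vertex of $S_p$. It therefore makes at least $B/4$ visits to goals of early agents, all at times $t\ge m/4$.

Such a visit to $g_j$ at time $t$ implies $d_j\le t<T_j$. Different visits to $g_j$ occur at different times. So all direct agents together make at most $T_j-d_j$ of these visits to $g_j$. Each direct agent thus accounts for at least $B/4$ units of delay, either its own or that of early agents, and no unit is counted twice. Hence $D=\Omega(n\rho^{k-1}B)=\Omega(n\rho^km)$.
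\end{proof}

\subsection{The Cost of Crossing in 2D}

\begin{proposition}[Lower Bound from Crossings]\label{p:cross}
If $k=2$, $n\ge m$ and $\rho\le\rho_0$, a random instance has $D^*=\Omega(n)$ with probability $1-e^{-\Omega(n)}$.
\end{proposition}
\begin{proof}
Let $M=\lfloor m/4\rfloor$ and $I_p=\{pM,\dots,(p+1)M-1\}$. An agent among the first $\lfloor n/2\rfloor$ is \emph{eastern} if it goes from $I_0\times I_1$ to $I_3\times I_2$. One of the remaining agents is \emph{northern} if it goes from $I_1\times I_0$ to $I_2\times I_3$.

Suppose an eastern and a northern agent start on the same diagonal $x+y=r$ and both have delay zero. Until one of them arrives, both increase $x+y$ at every step, so they stay on a common diagonal. The first coordinate of the northern agent minus that of the eastern agent is positive initially and negative at the first arrival. It changes by at most one per step. So the two collide before either arrives, a contradiction.

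Let $X_r$ and $Y_r$ count the eastern and northern agents starting on diagonal $r$. We have shown that $D^*\ge W$, where $W=\sum_r\min\{X_r,Y_r\}$.

First draw all terminals independently and uniformly. For $\Omega(m)$ diagonals, $X_r$ and $Y_r$ are then independent binomial variables with means $\Theta(n/m)$. These means are bounded below by a positive constant. By the Paley--Zygmund inequality, each variable is at least half its mean with probability $\Omega(1)$. Hence $\E W\ge c_2n$ for a constant $c_2>0$. Changing one agent changes $W$ by at most one, so the bounded differences inequality gives $W\ge c_2n/2$ with probability $1-e^{-\Omega(n)}$.

To obtain a random instance, go through the agents in order and redraw any start that repeats an earlier start, and likewise for goals. Each agent is affected with conditional probability at most $2\rho$. For small $\rho_0$, at most $c_2n/4$ agents are affected, with probability $1-e^{-\Omega(n)}$. This leaves $W\ge c_2n/4$.
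\end{proof}

\subsection{The Optimality Guarantee}

\begin{theorem}[Optimal Delay and Optimality of \DLR]\label{t:main}
Consider random instances with $n\ge m$ agents on an obstacle-free $k$-dimensional grid with sides between $m$ and $\kappa m$. The plan computed by \DLR{} satisfies
\[
\E[\SOC/\SOC^*]\le1+O(\rho^k+1/m).
\]
If moreover $k=2$, or $k\ge3$ and $\rho\ge m^{-1/k}$, then
\[
\E D^*=\Theta\bigl(n(1+\rho^km)\bigr),\qquad
\E[D/D^*]=O(1),\qquad
\frac{\E\,\SOC^*}{\E\sum_id_i}=1+\Theta(\rho^k+1/m).
\]
\end{theorem}
\begin{proof}
When the first $\lfloor n/2\rfloor$ agents are revealed in order, each has $d_i\ge m/10$ with conditional probability at least $\frac12$. So $\sum_id_i=\Theta(nm)$ with probability $1-e^{-\Omega(m)}$.

Under the additional hypothesis, $D^*=\Omega(n(1+\rho^km))$ with probability $1-e^{-\Omega(\sqrt m)}$. This is Proposition~\ref{p:rest} when $\rho\ge m^{-1/k}$, and Proposition~\ref{p:cross} when $k=2$ and $\rho<m^{-1/2}$.

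By Lemma~\ref{l:feasible}, both optimality ratios are always $O(nm)$, so the exceptional events contribute $o(1/m)$ to their expectations. All claims now follow from Theorem~\ref{t:upper}.
\end{proof}

\section{Agents That Leave at Their Goals}\label{s:leave}

In another standard version of MAPF, an agent is removed from the grid when it first reaches its goal \cite{stern}, and $T_i$ is the time of that arrival. The term $\rho^km$ then disappears at small densities.

\begin{theorem}[Constant Delay without Resting at Goals]\label{t:leave}
Suppose that agents leave at their goals. For random instances with $\rho\le\rho_0$, a plan with $\E D=O(n)$ can be computed in polynomial time. If also $k=2$ and $n\ge m$, then $\E D^*=\Theta(n)$.
\end{theorem}
\begin{proof}
The collisions in Proposition~\ref{p:cross} occur before either agent arrives, so that lower bound still holds.

For the upper bound we modify \DLR. For each straight family, make every line of tiles parallel to its axis a lane, regardless of the terminals. Let $\nu_f(w)$ be the $f$-node of the tile $\lfloor w/q\rfloor$. An itinerary now begins with the drifting leg $\sqrt m\,(\eps_1e_1+\eps_2e_2/\ell)$ and continues to $g'$ with at most one straight leg per axis. The signs point toward $g'$ if $|g'_\alpha-s'_\alpha|\ge\sqrt m$ for $\alpha=1,2$, and toward the farther faces of $V'$ otherwise. In the first case the itinerary is monotone. The second case has probability $O(m^{-1/2})$ and adds $O(\sqrt m)$ to the length. Lemma~\ref{l:itin}(b) still holds.

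The proof of Lemma~\ref{l:level} also applies. A straight lane confines $k-1$ coordinates of a waypoint to intervals of length $q$, and the nominal slot confines the remaining one to an interval of length $O(L)$. The abort probability is bounded as before.

All first reservations end by time $O(\mu^{k+1})$, and no later reservation begins before time $\sqrt m-O(\mu)$. Thus the straight lanes are empty as long as any agent rests at its start or makes its first transfer. For first transfers, Lemma~\ref{l:transfer} applies with quietness defined by the drifting lanes alone.

For later transfers, define quietness using all lanes. Now $Z=\emptyset$, so these transfers consist of hops. Sidings and tile corners remain quiet by Lemma~\ref{l:ride}. The last hop may end at a goal that is not quiet. It still contains fewer than $kq$ non-quiet vertices, so it can be timed in the same way, and the agent is removed on arrival. Removing an agent that happens to visit its goal earlier creates no collision.

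The expected delay per agent is now $O(1)$, by the computation in Theorem~\ref{t:upper} without the axial and exposed terms.
\end{proof}

\section{Conclusion and Discussion}\label{s:end}

We have determined the order of the optimal sum of delays for random MAPF on obstacle-free grids of bounded aspect ratio, in the ranges of Table~\ref{tab}, and attained it in expectation in polynomial time. In 2D, the delay per agent stays bounded as the number of agents grows from $m$ to $m^{3/2}$, and then grows quadratically with the density. In dimension $k$, for small fixed $\epsilon$ and large $m$, the highest density at which the expected sum of costs can be within a factor $1+\epsilon$ of the expected sum of distances is $\Theta(\epsilon^{1/k})$.

\medskip
\textbf{Limitation.}
The constants in the construction are large and $\rho_0$ is very small. Above $\rho_0$, \DLR{} is the known rearrangement algorithm, and the new content there is the lower bound. We report no experiments and claim no numerical improvement at densities such as $\frac13$. The guarantees concern random instances, and at a fixed positive density they do not give a $(1+o(1))$-optimal sum of costs.

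\medskip
\textbf{The leading constant.}
Does $\E D^*/(nm)$ converge on square grids at each fixed density, and can a polynomial-time algorithm attain the limit? The proof of Proposition~\ref{p:rest} suggests that dodging a resting agent and delaying it have costs of the same order. An exact answer would have to balance the two.

\medskip
\textbf{Sparser instances and other maps.}
We have not determined the optimal delay for $n<m$ in 2D, or for $\rho<m^{-1/k}$ in higher dimensions. Maps with static obstacles are also open. On such maps a sidestep may no longer be free, and the exponent of $\rho$ may change.

\end{document}
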